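# A Short Proof of the Pruning Bound for Pattern Based Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the bound that Bannai, Hatano, Inenaga and Takeda use to prune the search in pattern based linear regression. Their main theorem says that two scans of the sorted data compute the least residual sum of squares for regressing a real vector $\boldsymbol y$, with an intercept, on a real vector $\boldsymbol z$ ranging over a given box $0\le z_i\le x_i$. We give a short, self-contained proof. Expanding one square shows that no fit is better than the output, and a sufficiently steep line attains the output. The proof covers all real $\boldsymbol y$ and all nonnegative $\boldsymbol x$, and needs no information about the structure of an optimal solution.

## 1 Introduction

One way to look for regulatory signals in DNA is to ask which pattern has occurrence counts that best predict the expression levels of genes. Bussemaker et al. [1] scored short patterns in this way, using a linear model. Bannai et al. [2] studied how to find an optimal pattern, and gave suffix tree algorithms for substring patterns as well as a branch and bound method that applies to other pattern classes.

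Their branch and bound method rests on a relaxation. Extending a pattern cannot increase its counts, so the count vectors of all extensions lie in a box. The best score of any real vector in this box therefore bounds the score of every extension. The main theorem of [2] (Theorem 2 there) states that a simple algorithm computes this best score exactly.

The proof in [2], which is the only earlier proof of this theorem that we know, starts from an optimal vector. Its position relative to its regression line is determined by moving points and lines (Lemma 1 there). The optimal intercept and the set of zero coordinates are then described in terms of each other (Corollaries 1 and 2). Finally, two arguments by contradiction show that the intercept found by the algorithm is neither too small nor too large.

Closely related computations appear elsewhere. Once the sign of the slope is fixed, the relaxation amounts to isotonic regression for the simple tree order, and the scan is the classical pooling procedure for that order [3–5]. A similar scan projects a point onto a simplex. Wang and Carreira-Perpiñán [6] prove that scan correct using the Karush–Kuhn–Tucker theorem, and also remark that the same conditions can certify a candidate solution.

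In this paper, we prove the theorem of [2] by checking the output of the algorithm directly. The idea of certifying a least squares fit by the sum and the signs of its residuals is classical: it is the easy half of the optimality criterion for projection onto a convex cone [4, 5]. Our contribution is to observe that here it takes one line, and makes the whole structural analysis unnecessary. No result from the cited works is used in the proof.

## 2 Preliminaries

Let $n\ge1$. For $\boldsymbol y,\boldsymbol z\in\mathbf R^n$ and $a,b\in\mathbf R$, write

$$E_{\boldsymbol y}(\boldsymbol z,a,b)=\sum_{i=1}^n(y_i-a-bz_i)^2,\qquad RSS(\boldsymbol y|\boldsymbol z)=\min_{a,b}E_{\boldsymbol y}(\boldsymbol z,a,b).$$

Negating the data exchanges the two signs of the slope $b$:

$$E_{\boldsymbol y}(\boldsymbol z,a,b)=E_{-\boldsymbol y}(\boldsymbol z,-a,-b).\tag{1}$$

For $\boldsymbol x\in\mathbf R^n$ with nonnegative entries, let

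$$D_x=\{\boldsymbol z\in\mathbf R^n\mid 0\le z_i\le x_i\text{ for all }i\},\qquad Z=\{i\mid x_i=0\}.$$

**Problem 1.** Given such $\boldsymbol x$ and $\boldsymbol y$, compute $\min_{\boldsymbol z\in D_x}RSS(\boldsymbol y|\boldsymbol z)$.

This value is denoted by $RSS(\boldsymbol y|\boldsymbol x^{\mathrm{opt}})$ in [2]. In the application, $y_i$ is the number attached to the $i$th string, and $x_i$ counts the occurrences of a pattern $p$ in that string. A pattern that occurs no more often than $p$ in each string has its count vector in $D_x$, so its score is at least this value.

## 3 Methods

### 3.1 A Lower Bound

We begin with the only estimate that is needed.

**Lemma 1.** *Let $X\supseteq Z$ be a nonempty set of indices, and let $m=\sum_{i\in X}y_i/|X|$. Suppose that $y_i\le m$ for all $i\in X\setminus Z$. Then, for all $\boldsymbol z\in D_x$, $a\in\mathbf R$ and $b\ge0$,*

$$E_{\boldsymbol y}(\boldsymbol z,a,b)\ \ge\ \sum_{i\in X}(y_i-m)^2 .$$

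*Proof.* Put $r_i=y_i-m$. Drop the terms outside $X$, and apply $(r-u)^2\ge r^2-2ru$ with $r=r_i$ and $u=a-m+bz_i$:

$$E_{\boldsymbol y}(\boldsymbol z,a,b)\ \ge\ \sum_{i\in X}r_i^2\;-\;2(a-m)\sum_{i\in X}r_i\;-\;2b\sum_{i\in X}r_iz_i .$$

The second sum is zero, since $m$ is the mean. The third sum is at most zero, since $z_i=0$ on $Z$ and $r_i\le0\le z_i$ on $X\setminus Z$. □

If $Z\neq\emptyset$, the choice $X=Z$ satisfies the hypothesis for both $\boldsymbol y$ and $-\boldsymbol y$. With (1), this already gives the simple lower bound of [2, Theorem 1].

### 3.2 Computing the Minimum

Algorithm 1 enlarges $X$ until the bound of Lemma 1 can be attained.

---

**Algorithm 1** (Bannai et al. [2, Algorithm 2]).

*Input:* $\boldsymbol x,\boldsymbol y\in\mathbf R^n$ with all $x_i\ge0$.

If $Z=\emptyset$, return $0$. Otherwise, return $\min\{\mathrm{Scan}(\boldsymbol y),\mathrm{Scan}(-\boldsymbol y)\}$.

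```
Scan(y):
1  X ← Z;  m ← mean of y over X
2  for each j ∉ Z, in nondecreasing order of y_j:
3      if y_j > m then exit the loop
4      X ← X ∪ {j};  m ← mean of y over X
5  return Σ_{i∈X} (y_i − m)²
```

---

The two calls are the increasing and the decreasing scan of [2]. We have made explicit that a scan ends when no index remains. We have also corrected a misprint: the final sums in [2] read $(m-x_i)^2$ where $(m-y_i)^2$ is meant, as the input $n=1$, $x_1=0$, $y_1=1$ shows.

**Theorem 1** ([2, Theorem 2]). *For every $\boldsymbol y\in\mathbf R^n$ and every nonnegative $\boldsymbol x\in\mathbf R^n$, the minimum of $RSS(\boldsymbol y|\boldsymbol z)$ over $\boldsymbol z\in D_x$ is attained, and Algorithm 1 outputs it.*

*Proof.* We must minimize $E_{\boldsymbol y}(\boldsymbol z,a,b)$ over $\boldsymbol z\in D_x$ and $a,b\in\mathbf R$. Suppose that $Z\ne\emptyset$. Let $X$ and $m$ be the final values in $\mathrm{Scan}(\boldsymbol y)$, and let $L$ be the value it returns.

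The last value inserted, if there is one, was at most the previous mean, so it is at most the new mean $m$. It is also the largest value inserted. Hence Lemma 1 applies, and $E_{\boldsymbol y}\ge L$ whenever $b\ge0$.

For $i\notin X$, we have $x_i>0$ because $Z\subseteq X$, and $y_i>m$ by the ordering and the exit test. So, for sufficiently large $b>0$, the vector given by

$$z_i=0\quad(i\in X),\qquad z_i=(y_i-m)/b\quad(i\notin X)\tag{2}$$

lies in $D_x$. It satisfies $E_{\boldsymbol y}(\boldsymbol z,m,b)=L$.

Thus $\mathrm{Scan}(\boldsymbol y)$ is the minimum subject to $b\ge0$. By (1), $\mathrm{Scan}(-\boldsymbol y)$ is the minimum subject to $b\le0$, and the smaller of the two is the overall minimum.

If $Z=\emptyset$, then (2) with $X=\emptyset$, $m=\min_i y_i$ and large $b$ gives $\boldsymbol z\in D_x$ with $E_{\boldsymbol y}(\boldsymbol z,m,b)=0$. □

As in [2], the algorithm takes $O(n)$ arithmetic operations once $\boldsymbol y$ has been sorted. Both scanning orders are read off the sorted list, and storing $|X|$ and $\sum_{i\in X}y_i$ allows each mean to be updated in constant time. One sort serves for all patterns.

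## 4 Discussion

The argument is short because it never compares the set built by the algorithm with the zero set of an unknown optimum. Lemma 1 compares the output with all fits of nonnegative slope at once. This removes the geometric case analysis of [2], its two corollaries, and both arguments by contradiction. Ties and zero slopes need no separate treatment, and the existence of a minimizer comes out as a conclusion. What we keep from [2], besides the algorithm, is the picture behind (2), in which each point lies either on the vertical axis or on the fitted line.

One could also deduce the theorem from the theory of isotonic regression. That route needs the rescaling in (2), a reduction that merges $Z$ into one weighted root, and a correctness proof for pooling. The proof above uses only the first of these, together with Lemma 1.

Like the original theorem, Theorem 1 concerns real vectors in the box. If $\boldsymbol z$ must be integral, the output remains a lower bound, but the vector (2) need not be admissible. We do not address the question, raised in [2], of efficiently computing a better bound in that case.
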